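\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\Pa}{\operatorname{Pa}}
\newcommand{\Anc}{\operatorname{Anc}}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\cP}{\mathcal P}
\newcommand{\cN}{\mathcal N}

\title{Sharp Approximation Limits of Product-Gated Layers\\ for Hierarchical Authorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A model that predicts which permissions a user will grant to an AI agent must respect the dependencies among them. The PATH architecture of Cui, Ding and Bi guarantees this by multiplying gate probabilities, and its risk bound contains an unquantified approximation error. We determine how small this error can be made in the worst case. We consider every layer that never violates the hierarchy and whose outputs are products of nonnegative powers of $r$ gates. The exponents are shared by all users, while the gates may depend on the user arbitrarily. For each $\epsilon>0$ and all large $m$, we construct a hierarchy with $m$ nodes, at most two parents per node, and correlated, fully observed labels. Its Bayes cross-entropy risk is at most $\epsilon$, yet every such layer with $r\le e^{c(\epsilon)m}$ has risk at least $\log2-\epsilon$, essentially that of a fair coin. Other instances force a mean squared error of $1/(4e)-\epsilon$ and, for mixtures of $H$ heads, a maximum error of $1/(2H+1)-\epsilon$. All three constants are optimal: one layer with $m$ gates attains them on every hierarchy. The constructions rest on high-dimensional expanders.
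\end{abstract}

\section{Introduction}

Personal AI agents ask for many permissions, and these depend on one another. For example, an agent may run a script only if it may read both the script and its data. The dependencies form a directed acyclic graph (DAG), and a useful predictor of a user's decisions should never grant a child while refusing a parent.

Cui, Ding and Bi \cite{cui} meet this requirement with the Parent-gated Authorization Transformer for Hierarchies (PATH). A Transformer produces a gate $q_j$ for each permission, and the predicted probability is
\begin{equation}\label{eq:path}
p_j=q_j\prod_{k\in\Pa(j)}p_k .
\end{equation}
Their main theorem bounds the excess risk by an approximation error $A_{O,\mathcal F}$ plus estimation and optimization errors. They give conditions under which the last two vanish, and suggest that the first becomes small for a rich model class. On a tree this is right. On a general DAG, \eqref{eq:path} counts a shared ancestor once for each path. One might hope to repair this by counting each ancestor once, learning exponents, or adding latent gates.

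In this paper, \emph{we find the smallest worst-case approximation error that any such repair can reach with subexponentially many gates.}

Our question meets two strands of earlier work. The first designs hierarchy-consistent outputs. Products over ancestors appear in cascaded logistic regression \cite{obozinski} and give the marginals of conjunctive Bayesian networks \cite{cbn}. C-HMCNN \cite{chmcnn} uses maxima instead of products. The second strand studies what an output layer cannot express. The softmax and sigmoid bottlenecks \cite{yang,grivas} are rank obstructions, which disappear once the width reaches the number of labels. Van Krieken et al.\ \cite{krieken} show that conditional independence restricts how logically constrained predictors express uncertainty.

These results leave three issues open. First, the task in \cite{cui} asks only for marginal probabilities, so an inability to express a joint law need not matter. Second, the number of gates may far exceed the number of labels, which removes any rank obstruction. Third, the polytope of consistent probability vectors can have exponentially many vertices \cite{stanley}, but this says little about approximation with constant error. We know of no earlier approximation lower bound for this class of layers.

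We resolve these issues for hierarchy-consistent product layers with nonnegative, user-independent exponents. On suitable large hierarchies with two parents per node, such a layer needs exponentially many gates to improve on a predictor that gives each user only two values, zero and one other probability. This yields the sharp worst-case constants $\log2$ for excess cross-entropy and $1/(4e)$ for mean squared error. For mixtures of $H$ heads, the sharp constant for the maximum error is $1/(2H+1)$. The bounds hold for every encoder and every sample size.

The hierarchies are built from a variant of the expanders of Kaufman and Oppenheim \cite{ko}, analyzed through the sequential sweep of Alev and Parzanchevski \cite{ap}. The closest use of such complexes that we know is by Ebrahimnejad and Oveis Gharan \cite{eo}, for a conjecture related to sparsest cut. Our main new step is a structure lemma for the outputs of a product layer on these hierarchies.

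Section \ref{sec:problem} defines the problem and the layers, and Section \ref{sec:theory} states the results. Section \ref{sec:examples} gives the constructions, and Section \ref{sec:discussion} discusses their scope. All proofs are in the Supplementary Material.

\section{The Problem and the Model Class}\label{sec:problem}

\subsection{Problem Setup}

A \emph{hierarchy} is a DAG with $m$ nodes and a single root. Let $J$ be the set of nonroot nodes, and let $\Pa(j)$ and $\Anc(j)$ be the parents and ancestors of $j$. A user has features $X$ and binary decisions $Y_j$. The target is $\eta_j(x)=\Prob(Y_j=1\mid X=x)$ for $j\in J$. The root is always authorized, and its predicted probability is one.

We call $u\in[0,1]^J$ \emph{coherent} if $u_j\le u_k$ for every edge $k\to j$ within $J$. If a child can be granted only together with its parents, then $\eta(x)$ is coherent. Conversely, any measurable coherent $\eta$ is realized by
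\begin{equation}\label{eq:labels}
Y_j=\one\{\xi\le\eta_j(X)\},
\end{equation}
where $\xi$ is uniform on $(0,1)$ and independent of $X$. Here $\xi$ is a latent permissiveness shared by all of a user's decisions. It plays the role of the latent factor in the second simulation of \cite{cui}.

\subsection{Product Layers}

\begin{definition}
A product layer with $r$ gates is a matrix $B\in[0,\infty)^{J\times r}$. Its set of outputs is
\[
\cP(B)=\Bigl\{p:\ p_j=\prod_{i=1}^r q_i^{B_{ji}}\text{ for all }j\in J,\ \text{for some }q\in(0,1]^r\Bigr\}.
\]
We write $\cP_H(B)$ for the set of convex combinations of $H$ elements of $\cP(B)$.
\end{definition}

Any network of multiplications and nonnegative powers is a product layer, whatever its number of internal units. PATH is the case in which $B_{ja}$ counts the directed paths from $a$ to $j$. Another example is the \emph{ancestor layer}
\begin{equation}\label{eq:anc}
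p_j=q_0\,q_j\prod_{a\in\Anc(j)\cap J}q_a ,
\end{equation}
which has $m$ gates, including a gate $q_0$ shared by all nodes. The set $\cP_H(B)$ describes a mixture of $H$ heads, such as a latent class model. Heads with different exponents are covered by concatenating their matrices.

\section{Theoretical Analysis}\label{sec:theory}

We first give a lower bound for a general loss and specialize it to the criteria of \cite{cui}. We then treat mixtures and give matching upper bounds.

\subsection{Setup and Assumptions}

\begin{assumption}\label{ass:data}
All decisions are observed, and $Y_j\le Y_k$ almost surely for every edge $k\to j$.
\end{assumption}

Under Assumption \ref{ass:data}, the bounds of \cite{cui} have no selection bias and $\pi_{\min}=1$. The errors below therefore owe nothing to missing labels.

\begin{assumption}\label{ass:layer}
The matrix $B$ does not depend on the user, and $B_{ji}\ge B_{ki}$ for every gate $i$ and every edge $k\to j$ within $J$.
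\end{assumption}

The inequality says exactly that the layer has no hierarchy violations. If it holds, all outputs are coherent. If $B_{ji}<B_{ki}$, we can set the other gates to one and choose $q_i$ so that $p_k<1/2<p_j$. The matrix $B$ may be learned, or chosen with full knowledge of the distribution.

A \emph{predictor based on $B$} is any measurable map $x\mapsto p(x)\in\cP(B)$. As in \cite{cui}, put
\begin{align*}
R(p)&=\E\,\frac1m\sum_{j\in J}\bigl\{-Y_j\log p_j(X)-(1-Y_j)\log(1-p_j(X))\bigr\},\\
d_2(p,\eta)^2&=\E\,\frac1m\sum_{j\in J}\bigl(p_j(X)-\eta_j(X)\bigr)^2 .
\end{align*}
For a class $\mathcal F$ of predictors, the approximation error under Assumption \ref{ass:data} is $A_{O,\mathcal F}=\inf_{p\in\mathcal F}R(p)-R(\eta)$.

\begin{definition}
A $c$-simple instance is a hierarchy together with a law of $(X,Y)$ satisfying Assumption \ref{ass:data}, such that:
\begin{enumerate}
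\item every node has at most two parents, and every directed path has length at most $1/c$;
\item $X$ is uniform on $\{0,1\}^d$ for some $d\le m$, and each $\eta_j$ depends on at most $1/c$ features.
\end{enumerate}
\end{definition}

\subsection{Theoretical Results}

Let $\mu$ be a probability distribution on $[0,1]$ with support $I$, and let $\phi:I\times[0,1]\to[0,\infty)$ be a Lipschitz loss. Define
\[
\Psi(\phi,\mu)=\min_{a\in[0,1]}\int\min\{\phi(u,0),\phi(u,a)\}\,\mu(du).
\]
This is the least loss incurred when probabilities distributed as $\mu$ are rounded to two values, one of which is zero.

\begin{theorem}\label{thm:main}
Fix $\mu$, $\phi$ and $\epsilon>0$. There are $c>0$ and $m_0$ such that, for every $m\ge m_0$, some $c$-simple instance with $m$ nodes and all $\eta_j(x)\in I$ has the following property. If $B$ satisfies Assumption \ref{ass:layer} and has at most $e^{cm}$ gates, then with probability at least $1-e^{-cm}$ over $X$,
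\[
\inf_{p\in\cP(B)}\frac1m\sum_{j\in J}\phi(\eta_j(X),p_j)\ge\Psi(\phi,\mu)-\epsilon .
\]
\end{theorem}

The instance in Theorem \ref{thm:main} is fixed before the layer, and the gates are optimized separately for each user. Neither a larger Transformer nor more data can help. Two choices of $\mu$ and $\phi$ give the following corollary.

\begin{corollary}\label{cor:main}
For every $\epsilon>0$ there are $c>0$ and $m_0$ such that, for every $m\ge m_0$, there are two $c$-simple instances with $m$ nodes as follows. Let $p$ be any predictor based on a layer that satisfies Assumption \ref{ass:layer} and has at most $e^{cm}$ gates.
\begin{enumerate}
\item On the first instance, $R(\eta)\le\epsilon$ and $R(p)\ge\log2-\epsilon$. Hence $A_{O,\mathcal F}\ge\log2-2\epsilon$ for every class $\mathcal F$ of such predictors.
\item On the second instance, $d_2(p,\eta)^2\ge\dfrac1{4e}-\epsilon$.
\end{enumerate}
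\end{corollary}

In the first instance, almost every user follows a deterministic rule that thresholds a bounded number of features at each node. A small fraction of users approve everything, and an equal fraction refuse everything. This is enough to reduce every layer in the corollary to nearly the risk of a fair coin. The oracle inequality of \cite{cui} remains valid, but the hypothesis of their consistency result (their Corollary 3) cannot be met on these instances.

The next theorem concerns the largest error over nodes, which is the subject of Corollary 2 in \cite{cui}. It also allows mixtures with user-dependent weights.

\begin{theorem}\label{thm:mix}
For every $\epsilon>0$ there are $c>0$ and $m_0$ such that, for every $m\ge m_0$, some $c$-simple instance with $m$ nodes has the following property. If $B$ satisfies Assumption \ref{ass:layer} and has at most $e^{cm}$ gates, then with probability at least $1-e^{-cm}$ over $X$,
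\[
\inf_{p\in\cP_H(B)}\max_{j\in J}|p_j-\eta_j(X)|\ge\frac1{2H+1}-\epsilon\qquad\text{for all }H\ge1 .
\]
\end{theorem}

Thus a single head errs by nearly $1/3$ on some permission for almost every user, and no fixed number of heads removes the worst-case error. None of the three constants can be increased.

\begin{theorem}\label{thm:upper}
Let $B$ be the ancestor layer \eqref{eq:anc} of any hierarchy. It satisfies Assumption \ref{ass:layer}. For every law satisfying Assumption \ref{ass:data}, predictors based on $B$ achieve
\[
\inf_pR(p)\le\log2,\qquad \inf_pd_2(p,\eta)^2\le\frac1{4e}.
\]
Moreover, $\inf_{p\in\cP_H(B)}\max_j|p_j-u_j|\le1/(2H+1)$ for every coherent $u$ and every $H\ge1$. Finally, some layer satisfying Assumption \ref{ass:layer}, with at most $2^{m-1}$ gates, outputs every positive coherent vector.
\end{theorem}

Table \ref{tab:summary} collects these results, together with those for PATH itself from Section \ref{sec:ladder}. In the worst case, the ancestor layer improves on PATH under each criterion. Any further improvement by a constant requires exponentially many gates.

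\begin{table}[htbp]
\centering
\caption{Approximation errors of single-head layers satisfying Assumption \ref{ass:layer}, in the worst case over hierarchies and laws, as $m\to\infty$.}\label{tab:summary}
\begin{tabular}{lcccc}
\toprule
Layer & Gates & $R(p)-R(\eta)$ & $d_2^2$ & Maximum error\\
\midrule
PATH \eqref{eq:path} & $m-1$ & $\infty$ & $1/4$ & $1/2$\\
Ancestor layer \eqref{eq:anc} & $m$ & $\log2$ & $1/(4e)$ & $1/3$\\
Best product layer & $m\le r\le e^{o(m)}$ & $\log2$ & $1/(4e)$ & $1/3$\\
Best product layer & $2^{m-1}$ & $0$ & $0$ & $0$\\
\bottomrule
\end{tabular}
\end{table}

\section{Constructed Examples}\label{sec:examples}

We give two constructions. The first is elementary and exploits the double counting in PATH. The second defeats all product layers at once.

\subsection{Example 1: A Ladder for the Parent Gate}\label{sec:ladder}

Below the root, place $L\ge2$ levels of two nodes each, so that $m=2L+1$. Both nodes of a level are parents of both nodes of the next level. Every user approves everything or refuses everything according to a fair coin, so $\eta_j\equiv1/2$.

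\begin{proposition}\label{prop:ladder}
On this instance, every predictor of the form \eqref{eq:path} satisfies
\[
R(p)-R(\eta)\ge\frac{\log2}{8}\,m-O(\log m),\qquad d_2(p,\eta)^2\ge\frac14-\frac5m .
\]
On every hierarchy, the layer \eqref{eq:path} approximates each coherent vector with maximum error arbitrarily close to $1/2$ or smaller.
\end{proposition}

This failure is easy to repair, since the shared gate in \eqref{eq:anc} fits the ladder exactly.

\subsection{Example 2: A Hierarchy for All Product Layers}\label{sec:hard}

We need a graph in which small sets expand strongly, although a random score changes very little along edges. For a symmetric and reflexive relation $\sim$, write $N(C)=\{u:u\sim v\text{ for some }v\in C\}$.

\begin{lemma}\label{lem:exp}
For every integer $M\ge4$ and every $K\ge1$, there are $\gamma>0$, an integer $\Delta\ge M$, and a sequence of finite sets $\Gamma$ whose sizes $n_1\le n_2\le\cdots$ tend to infinity and satisfy $n_{s+1}\le\Delta n_s$. Each $\Gamma$ carries a symmetric and reflexive relation $\sim$ and $M$ partitions such that:
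\begin{enumerate}
\item every block of every partition, and every set $N(\{v\})$, has at most $\Delta$ elements;
\item if $u\sim v$, then $u$ and $v$ share a block in at least $M-1$ of the partitions;
\item $|N(C)|\ge K|C|$ whenever $|C|\le\gamma|\Gamma|$.
\end{enumerate}
\end{lemma}

Lemma \ref{lem:exp} is a bounded-degree analogue of the Loomis--Whitney inequality for a grid. It follows from known ideas on high-dimensional expanders, and we prove it in Section \ref{app:exp} for completeness.

\paragraph{The hierarchy.}
Fix $0<\theta\le1/3$ and integers $L\ge3$ and $M\ge4$. Put $\Lambda=\log(1/\theta)$ and apply Lemma \ref{lem:exp} with $K=2L\Lambda/\theta$. Let $D_0=\max\{\Delta,\lceil1/\theta\rceil\}$. Given a large $m$, choose $\Gamma$ of the largest size $n$ with $nLD_0\le m-1$, and set $D=\lfloor(m-1)/(nL)\rfloor$. Then
\begin{equation}\label{eq:sizes}
D_0\le D\le\Delta D_0,\qquad n\ge\frac m{L\Delta D_0},\qquad nLD\ge(1-\theta)m .
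\end{equation}
List the neighbors of each $v\in\Gamma$ as $v^{(1)},\dots,v^{(D)}$, allowing repetitions.

The main nodes are the triples $(v,t,k)$ with $v\in\Gamma$, $1\le t\le L$ and $1\le k\le D$. For each $v$, they form a directed path from the root, in lexicographic order of $(t,k)$. For $t\ge2$, the node $(v,t,k)$ also has the parent $(v^{(k)},t-1,D)$. The remaining $m-1-nLD$ nodes are leaves attached to the root. Every node has at most two parents, and directed paths have length at most $LD$.

We call $(v,t,D)$ a \emph{checkpoint}, and abbreviate $a_{(v,t,D)}$ to $a_t(v)$ for a vector $a\in\mathbb R^J$. By construction,
\begin{equation}\label{eq:reach}
u\sim v\ \Longrightarrow\ (u,t,D)\text{ is an ancestor of }(v,t+1,D)\qquad(1\le t<L).
\end{equation}

\paragraph{The users.}
The feature vector $X$ consists of one independent fair bit for each block of each partition. There are at most $Mn\le m$ bits. Let $S_v$ be the sum of the bits of the $M$ blocks containing $v$. Then $S_v$ is $\mathrm{Binomial}(M,1/2)$, and $|S_u-S_v|\le1$ when $u\sim v$. For a nondecreasing $F:\mathbb Z\to[0,1]$, set
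\[
\eta_{(v,t,k)}(X)=F(S_v-t),
\]
and set $\eta_j=F(0)$ on the extra leaves. This vector is coherent, because $S_u-(t-1)\ge S_v-t$ when $u\sim v$. Labels are drawn by \eqref{eq:labels}. The instance is $c$-simple whenever $1/c\ge L\Delta D_0$.

\paragraph{What a product layer can output.}
For a coherent $p$, let $\tau(v)$ be the number of $t\in\{1,\dots,L\}$ with $p_t(v)\ge\theta$. Thus $p_t(v)<\theta$ exactly when $t>\tau(v)$.

\begin{lemma}\label{lem:structure}
There is an integer $\kappa$, depending only on $\theta$, $L$ and $M$, with the following property. For every layer $B$ with $r$ gates that satisfies Assumption \ref{ass:layer} on this hierarchy, there is a set $\cN$ of at most $(rm+1)^\kappa$ coherent vectors such that each $p\in\cP(B)$ has some $f\in\cN$ with
\begin{equation}\label{eq:structure}
\sum_{v\in\Gamma}\ \sum_{t=1}^{\tau(v)-2}|p_t(v)-f_t(v)|\le\theta n .
\end{equation}
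\end{lemma}

A layer thus has great freedom in deciding where to output nearly zero. Elsewhere, it essentially copies a vector from a short list. A user is described by $\Omega(m)$ random bits, so no vector on the list can follow that user's probabilities.

\section{Discussion}\label{sec:discussion}

We have determined the worst-case approximation error of hierarchy-consistent product layers with subexponentially many gates, under three criteria. The obstruction comes from multiplication, since the rule $p_j=q_j\min_{k\in\Pa(j)}p_k$ outputs every positive coherent vector with $m-1$ gates. Its gates are ratios of marginals, however, and are not conditional probabilities in general.

The results have definite limits. They are asymptotic, and our constant $c$ is extremely small. They use many features and correlated decisions. If decisions are conditionally independent given their parents and the features, the ancestor layer is exact. They also need nodes with two parents. On a tree, such as the real-data hierarchy of \cite{cui}, the layer \eqref{eq:path} outputs every positive coherent vector. We have not found the best dependence of $c$ on $\epsilon$, or the sharp constants for mixtures under averaged losses.

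\newpage
\section*{Supplementary Material}
\appendix
\setcounter{equation}{0}
\setcounter{lemma}{0}
\renewcommand{\theequation}{S.\arabic{equation}}
\renewcommand{\thelemma}{S.\arabic{lemma}}

\section{Proofs of the Main Results}

Call $C\subseteq J$ \emph{closed} if it contains the descendants of each of its elements. We use the standard bound
\begin{equation}\label{eq:atom}
\max_s\Prob\{\mathrm{Binomial}(M,1/2)=s\}\le M^{-1/2}.
\end{equation}

\subsection{Proof of Lemma \ref{lem:structure}}

\begin{proof}
Each column of $B$ is a nonnegative combination of the indicators of its superlevel sets, of which at most $m$ are needed. These sets are closed by Assumption \ref{ass:layer}. Hence there is a family $\mathcal C$ of at most $rm$ closed sets, depending only on $B$, such that every $p\in\cP(B)$ satisfies
\[
h:=-\log p=\sum_{C\in\mathcal C}w_C\one_C,\qquad w_C\ge0 .
\]
Fix $p$, and put
\[
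C_t=\{v:(v,t,D)\in C\},\qquad \Omega_t=\{v:h_t(v)\le\Lambda\}=\{v:\tau(v)\ge t\}.
\]
By \eqref{eq:reach} and the symmetry of $\sim$, we have $N(C_t)\subseteq C_{t+1}$ and $N(\Omega_{t+1})\subseteq\Omega_t$. Therefore
\begin{equation}\label{eq:nest}
N(C_t\cap\Omega_{t+2})\subseteq C_{t+1}\cap\Omega_{t+1}\qquad(1\le t\le L-2).
\end{equation}
Call $C$ \emph{heavy} if $|C_t\cap\Omega_{t+2}|>\gamma n$ for some $t\le L-2$, and \emph{light} otherwise. Write $h=h'+h''$, where $h'$ collects the light sets and $h''$ the heavy sets.

\emph{Step 1: the light sets contribute little.} For $t\le L-2$, Lemma \ref{lem:exp}(3) and \eqref{eq:nest} give
\begin{align*}
\sum_{v\in\Omega_{t+2}}h'_t(v)&=\sum_{C\text{ light}}w_C|C_t\cap\Omega_{t+2}|
\le\frac1K\sum_{C\in\mathcal C}w_C|C_{t+1}\cap\Omega_{t+1}|\\
&=\frac1K\sum_{v\in\Omega_{t+1}}h_{t+1}(v)\le\frac{\Lambda n}K .
\end{align*}
The sum over $t$ is at most $L\Lambda n/K=\theta n/2$.

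\emph{Step 2: the heavy sets have bounded total weight.} Since $\Omega_{t+2}\subseteq\Omega_t$,
\[
\gamma n\sum_{C\text{ heavy}}w_C\le\sum_{t\le L-2}\ \sum_{v\in\Omega_{t+2}}h_t(v)\le L\Lambda n .
\]
So the total weight is at most $W:=L\Lambda/\gamma$.

\emph{Step 3: sampling the heavy sets.} We use Maurey's sampling argument \cite{pisier}. Let $\kappa=\lceil(2LW/\theta)^2\rceil$. Draw $C^1,\dots,C^\kappa$ independently, each equal to a heavy $C$ with probability $w_C/W$ and to $\emptyset$ with the remaining probability. Put
\[
\tilde h=\frac W\kappa\sum_{i=1}^\kappa\one_{C^i}.
\]
Each coordinate of $\tilde h$ has mean equal to that coordinate of $h''$, and standard deviation at most $W/\sqrt\kappa$. Some realization therefore satisfies
\[
\sum_{v,t}|\tilde h_t(v)-h''_t(v)|\le\frac{nLW}{\sqrt\kappa}\le\frac{\theta n}2 .
\]
Let $\cN$ consist of the vectors $e^{-\tilde h}$ obtained from all choices $C^1,\dots,C^\kappa\in\mathcal C\cup\{\emptyset\}$. These vectors are coherent and do not depend on $p$, and there are at most $(rm+1)^\kappa$ of them.

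The pairs $(v,t)$ in \eqref{eq:structure} are exactly those with $t\le L-2$ and $v\in\Omega_{t+2}$. Since $e^{-x}$ is $1$-Lipschitz on $[0,\infty)$, Steps 1 and 3 prove \eqref{eq:structure}.
\end{proof}

\subsection{A Uniform Concentration Bound}

\begin{lemma}\label{lem:conc}
In the construction of Section \ref{sec:hard}, there are $0<c\le1/(L\Delta D_0)$ and $m_0$, depending only on $\theta$, $L$ and $M$, such that the following holds for $m\ge m_0$ and $r\le e^{cm}$. Attach to each $f\in\cN$ a variable $Z_f=n^{-1}\sum_vg_{f,v}(S_v)$, where the $g_{f,v}$ are fixed functions with values in $[0,1]$. Then, with probability at least $1-e^{-cm}$, we have $|Z_f-\E Z_f|\le\theta$ for all $f\in\cN$.
\end{lemma}

\begin{proof}
Changing the bit of a block $b$ changes $Z_f$ by at most $|b|/n$, and $\sum_b(|b|/n)^2\le M\Delta/n$. McDiarmid's inequality \cite{mcdiarmid} states that a function of independent variables with coordinatewise differences at most $c_b$ deviates from its mean by more than $\theta$ with probability at most $2\exp(-2\theta^2/\sum_bc_b^2)$. By \eqref{eq:sizes}, this is at most $2e^{-c'm}$ with $c'=2\theta^2/(M\Delta^2LD_0)$.

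Take $c=c'/(2\kappa+2)$. For large $m$ we have $rm+1\le e^{2cm}$, so a union bound gives a failure probability of at most $2e^{2\kappa cm-c'm}=2e^{-2cm}\le e^{-cm}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
After rescaling $\phi$ and $\epsilon$, assume that $0\le\phi\le1$ and that $\phi$ is $1$-Lipschitz in each argument. Write $\Psi=\Psi(\phi,\mu)$. Take $\theta=\min\{\epsilon/8,1/3\}$, $L=\lceil1/\theta\rceil$ and $M=L^4$.

Let $\Phi$ be the distribution function of $\mathrm{Binomial}(M,1/2)$. Let $Q(y)=\min\{u\in I:\mu([0,u])\ge y\}$ be the quantile function of $\mu$. We use the construction of Section \ref{sec:hard} with $F=Q\circ\Phi$.

\emph{Step 1: each $F(S_v-t)$ has nearly the law $\mu$.} Realize $S_v$ as $\min\{s:\Phi(s)\ge\zeta\}$, with $\zeta$ uniform on $(0,1)$. For $1\le t\le L$, \eqref{eq:atom} gives $0\le\zeta-\Phi(S_v-t)\le L/\sqrt M\le\theta$. Hence
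\[
\E|F(S_v-t)-Q(\zeta)|\le\int_0^1\bigl\{Q(y)-Q((y-\theta)_+)\bigr\}\,dy\le\theta ,
\]
and $Q(\zeta)$ has law $\mu$.

\emph{Step 2: no vector on the list does well.} Put $\phi^*(u,a)=\min\{\phi(u,0),\phi(u,a)\}$, which is $1$-Lipschitz in $u$. For $f\in\cN$ let
\[
Z_f=\frac1{nL}\sum_{v\in\Gamma}\sum_{t=1}^L\phi^*\bigl(F(S_v-t),f_t(v)\bigr).
\]
Step 1 gives $\E Z_f\ge\Psi-\theta$. By Lemma \ref{lem:conc}, with probability at least $1-e^{-cm}$ we have $Z_f\ge\Psi-2\theta$ for all $f\in\cN$. Fix an $X$ in this event.

\emph{Step 3: no output does well.} Let $p\in\cP(B)$, and take $f$ from Lemma \ref{lem:structure}. At a checkpoint with $u=\eta_t(v)$,
\[
\phi(u,p_t(v))\ge\phi^*(u,f_t(v))-
\begin{cases}
|p_t(v)-f_t(v)|,&t\le\tau(v)-2,\\
1,&t\in\{\tau(v)-1,\tau(v)\},\\
\theta,&t>\tau(v).
\end{cases}
\]
The average loss over checkpoints is therefore at least $Z_f-\theta/L-2/L-\theta\ge\Psi-6\theta$.

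The node $(v,t,k)$ has the same target as $(v,t,D)$. Its prediction lies between $p_t(v)$ and $p_{t-1}(v)$, where $p_0(v)=1$. These gaps sum to at most one for each $v$. So the average over all main nodes differs from the average over checkpoints by at most $1/L\le\theta$.

By \eqref{eq:sizes}, the main nodes make up at least a fraction $1-\theta$ of all nodes. The normalized loss is thus at least $\Psi-8\theta\ge\Psi-\epsilon$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:main}}

\begin{proof}
In both parts we apply Theorem \ref{thm:main} with $\epsilon/2$ and take expectations over $X$. We enlarge $m_0$ so that $e^{-cm}\le\epsilon/2$, and use the smaller of the two constants $c$. It remains to bound $\Psi$.

For the first part, choose $\delta\in(0,1/2)$ with binary entropy at most $\epsilon$. Let $\mu$ be uniform on $\{\delta,1-\delta\}$, so that $R(\eta)\le\epsilon$. Take
\[
\phi(u,a)=\min\{2\log2,\ -u\log a-(1-u)\log(1-a)\}.
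\]
This loss is Lipschitz, because the truncation is active for $a$ near $0$ and $1$. It is at most the conditional cross-entropy, and $\phi(u,0)=2\log2$ is its largest value. Hence
\[
\Psi=\min_a\tfrac12\{\phi(\delta,a)+\phi(1-\delta,a)\}.
\]
If either term is truncated, this average is at least $\log2$. Otherwise it equals $-\frac12\log\{a(1-a)\}\ge\log2$.

For the second part, let $\phi(u,a)=(u-a)^2$ and $\lambda=1/(4e)$. Let $\mu$ be the law of $U\in[0,1]$ with
\[
\Prob(U>t)=
\begin{cases}
1,&0\le t<\sqrt\lambda,\\
\lambda/t^2,&\sqrt\lambda\le t<1/2,\\
4\lambda,&1/2\le t<1 .
\end{cases}
\]
Then $\E U^2=\int_0^12t\,\Prob(U>t)\,dt=\lambda+\lambda+3\lambda=5\lambda$. Also, $\E(U-t)_+$ equals $2\sqrt\lambda-t$ on $[0,\sqrt\lambda]$ and $\lambda/t$ on $[\sqrt\lambda,1/2]$. Therefore $\max_{0\le t\le1/2}t\,\E(U-t)_+=\lambda$. With $a=2t$ we have the identity
\begin{equation}\label{eq:two}
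\min\{u^2,(u-2t)^2\}=u^2-4t(u-t)_+ ,
\end{equation}
which gives $\Psi=5\lambda-4\lambda=\lambda$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:mix}}

\begin{proof}
Take $\theta=\min\{\epsilon/6,1/3\}$, $w=\lceil1/\theta\rceil$, $M=w^4$ and $L=M+w+1$. Let $F(s)$ be $1+(s+1)/w$, clipped to $[0,1]$. For each $v$, the window $t=S_v+1+i$ with $0\le i\le w$ lies in $\{1,\dots,L\}$. On this window, $\eta_t(v)=1-i/w$.

\emph{Step 1: vectors on the list are nearly constant on the windows.} For $f\in\cN$, define
\[
o_f(v)=f_{S_v+1}(v)-f_{S_v+1+w}(v)\in[0,1],\qquad Z_f=\frac1n\sum_vo_f(v).
\]
The decrements $f_t(v)-f_{t+1}(v)$ are nonnegative and sum to at most one. Each is counted in $o_f(v)$ for at most $w$ values of $S_v$. By \eqref{eq:atom}, $\E Z_f\le w/\sqrt M\le\theta$. By Lemma \ref{lem:conc}, with probability at least $1-e^{-cm}$ we have $Z_f\le2\theta$ for all $f\in\cN$. Fix an $X$ in this event, which does not depend on $H$.

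\emph{Step 2: on some window, a mixture is nearly a step function.} Let $p=\sum_{k=1}^H\omega_kp^k$ be a convex combination of outputs. Let $\tau_k$ and $f^k$ correspond to $p^k$ in Lemma \ref{lem:structure}, and put
\[
e_k(v)=o_{f^k}(v)+\sum_{t=1}^{\tau_k(v)-2}|p^k_t(v)-f^k_t(v)| .
\]
Each $e_k$ has average at most $3\theta$ over $\Gamma$. So some $v$ satisfies $\sum_k\omega_ke_k(v)\le3\theta$. For this $v$, define
\[
b_t=\sum_{k=1}^H\omega_k\,f^k_{S_v+1}(v)\,\one\{t\le\tau_k(v)\}.
\]
The sets $\{k:\tau_k(v)\ge t\}$ are nested, so $b_t$ takes at most $H$ nonzero values.

Let $t$ lie in the window. If $t\le\tau_k(v)-2$, then $|p^k_t(v)-f^k_{S_v+1}(v)|\le e_k(v)$. If $t>\tau_k(v)$, then $p^k_t(v)<\theta$. Hence $|p_t(v)-b_t|\le4\theta$ for all but at most $2H$ values of $t$ in the window.

\emph{Step 3: counting.} Put $\varrho=\max_j|p_j-\eta_j(X)|+4\theta$. At least $w+1-2H$ of the points $0,1/w,\dots,1$ lie within $\varrho$ of zero or of one of $H$ other values. Therefore
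\[
w+1-2H\le(w\varrho+1)+H(2w\varrho+1).
\]
This gives $\varrho\ge\frac1{2H+1}-\frac3{2w}$, and so $\max_j|p_j-\eta_j(X)|\ge\frac1{2H+1}-6\theta$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

\begin{proof}
A child has every factor of its parent in \eqref{eq:anc}, so Assumption \ref{ass:layer} holds. Setting $q_0=1/2$ and all other gates to one gives $R(p)\le\log2$.

Let $u$ be coherent, let $0<a\le1$, and let $b$ be a threshold. Set $q_0=a$. Set $q_j=1$ if $u_j>b$, and let $q_j\downarrow0$ otherwise. Ancestors of $j$ have values at least $u_j$, so
\begin{equation}\label{eq:level}
p_j\longrightarrow a\,\one\{u_j>b\}\qquad\text{for all }j\in J .
\end{equation}

For the squared error, keep $\lambda=1/(4e)$. Let a random $t$ have mass $1/2$ at $\sqrt\lambda$, mass $1/4$ at $1/2$, and density $1/(2t)$ between these points. The density has total mass $1/4$, so this is a probability law. For $y\in[0,1]$, direct integration of \eqref{eq:two} gives
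\[
\E_t\min\{y^2,(y-2t)^2\}=
\begin{cases}
y^2,&y\le\sqrt\lambda,\\
\lambda,&\sqrt\lambda\le y\le1/2,\\
\lambda+(y-\tfrac12)(y-1),&y\ge1/2 .
\end{cases}
\]
This is at most $\lambda$ in every case. Averaging over $j$, some $t$ satisfies $m^{-1}\sum_j\min\{u_j^2,(u_j-2t)^2\}\le\lambda$. Now use \eqref{eq:level} with $a=2t$ and $b=t$. Apply this with $u=\eta(x)$ for each $x$. Gates within any prescribed tolerance of the bound can be chosen measurably from a countable dense set.

For mixtures, give each head weight $1/H$. For head $k$, use \eqref{eq:level} with $a=2H/(2H+1)$ and $b=(2k-1)/(2H+1)$. In the limit, the mixture rounds each $u_j$ to a nearest point of $\{2k/(2H+1):0\le k\le H\}$. The error is at most $1/(2H+1)$.

Finally, let the columns of a layer be the indicators of all closed subsets of $J$. If $u$ is positive and coherent, the superlevel sets of $-\log u$ are closed. So $-\log u$ is a nonnegative combination of these columns.
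\end{proof}

\subsection{Proof of Proposition \ref{prop:ladder}}

\begin{proof}
Fix a user. Let $h_j=-\log p_j$, and let $s_t$ be the sum of $h_j$ over level $t$. By \eqref{eq:path}, each node of level $t+1$ has $h_j\ge s_t$. Hence $s_{t+1}\ge2s_t$. If $s_L=0$ the cross-entropy is infinite, so for the first bound assume $s_L>0$.

The cross-entropy at node $j$ is $\frac12h_j-\frac12\log(1-e^{-h_j})$. This is at least $\frac12h_j$ and at least $-\frac12\log h_j$. Use the first bound on level $L$. On level $t<L$ use the second, together with $h_j\le2^{t-L}s_L$. The total is at least
\[
\frac{s_L}2+\sum_{t<L}\{(L-t)\log2-\log s_L\}\ge\frac{L(L-1)}2\log2-(L-1)\log(2L).
\]
Dividing by $m$ and subtracting $R(\eta)\le\log2$ proves the first bound.

Next, $(p_j-\frac12)^2=\frac14-p_j(1-p_j)$, and $p_j(1-p_j)\le\min\{h_j,\frac14,e^{-h_j}\}$. The levels with $s_t<1$ contribute at most $2$ to $\sum_jp_j(1-p_j)$, by geometric growth. The first level with $s_t\ge1$ contributes at most $1/2$. Later levels contribute at most $2\sum_{i\ge0}e^{-2^i}<3/2$. Thus
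\[
\frac1m\sum_{j\in J}\bigl(p_j-\tfrac12\bigr)^2\ge\frac{m-1}{4m}-\frac4m\ge\frac14-\frac5m .
\]
In particular, the maximum error is at least $1/2-O(1/m)$. Adding one leaf gives the same limits for even $m$.

For the last assertion, set $q_j=1$ if $u_j>1/2$, and let $q_j\downarrow0$ otherwise. Then $p_j\to\one\{u_j>1/2\}$.
\end{proof}

\section{The Expansion of the Underlying Graph}\label{app:exp}

\subsection{The Groups and the Partitions}

We prove Lemma \ref{lem:exp} using subgroups of the matrix groups of \cite{ko}. The estimate for pairs of subgroups follows the method of angles \cite{dj,ej}, and Step 3 below is a version of the sweep bound of \cite{ap}.

Put $\alpha=1/(KM)$ and $\gamma=\alpha^M/3$. Choose a prime $\ell$ with $\sqrt{32M/\ell}\le\alpha^M/2$, and put $\Delta=\ell^{M^2}$. For $s\ge2$, work with $M\times M$ matrices over $\mathbb F_\ell[z]/(z^s)$, with indices taken modulo $M$. Let $E_{ab}$ be the matrix units and $\mathrm{Id}$ the identity. Define
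\[
U_i=\{\mathrm{Id}+azE_{i,i+1}:a\in\mathbb F_\ell\},\qquad
\Gamma=\Gamma_s=\langle U_1,\dots,U_M\rangle,\qquad
W_i=\langle U_k:k\ne i\rangle .
\]
Each $U_i$ is cyclic of order $\ell$. Declare $u\sim v$ if $u\in vU_i$ for some $i$. The $i$th partition consists of the cosets $vW_i$.

Property 2 holds because $U_i\subseteq W_k$ for $k\ne i$. Each point has at most $M\ell\le\Delta$ neighbors. The matrices $\mathrm{Id}+\sum_{1\le a<b\le M}c_{ab}z^{b-a}E_{ab}$ with $c_{ab}\in\mathbb F_\ell$ form a group containing $U_1,\dots,U_{M-1}$. Hence $|W_M|\le\Delta$, and cyclic symmetry gives the same bound for every $W_i$. This proves property 1.

Reduction modulo $z^s$ maps $\Gamma_{s+1}$ onto $\Gamma_s$, with a kernel of size at most $\ell^{M^2}$. Thus $|\Gamma_s|\le|\Gamma_{s+1}|\le\Delta|\Gamma_s|$. Over $\mathbb F_\ell[z]$, the product $\prod_{i=1}^M(\mathrm{Id}+zE_{i,i+1})$, taken in increasing order of $i$, has trace $M+z^M$. A matrix of finite order has a trace algebraic over $\mathbb F_\ell$, so this product has infinite order. Any finite set of its powers remains distinct modulo $z^s$ for large $s$. Therefore $|\Gamma_s|\to\infty$.

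\subsection{Proof of the Expansion Property}

\begin{proof}
Work in the complex space $L^2(\Gamma)$ with the uniform probability measure. Let $(\rho(g)f)(v)=f(vg)$, and define the orthogonal projections
\[
P_i=\frac1\ell\sum_{g\in U_i}\rho(g),\qquad R_i=1-P_i .
\]
Put $\beta=\ell^{-1/2}$, so that $\beta\le1/4$.

\emph{Step 1: pairs of projections.} If $k\ne i\pm1$, then $U_i$ and $U_k$ commute, and so do $P_i$ and $P_k$. For $k=i+1$ we claim that
\begin{equation}\label{eq:pair}
\|P_iP_k-P_kP_i\|\le2\beta,\qquad R_iR_k+R_kR_i\succeq-\beta(R_i+R_k).
\end{equation}
Let $x=\mathrm{Id}+zE_{i,i+1}$, $y=\mathrm{Id}+zE_{i+1,i+2}$ and $g=\mathrm{Id}+z^2E_{i,i+2}$. Then $xy=gyx$ and $g^\ell=\mathrm{Id}$, and $g$ commutes with $x$ and $y$. It therefore suffices to check \eqref{eq:pair} on each eigenspace of $\rho(g)$.

For the eigenvalue $1$, the two projections commute and \eqref{eq:pair} is immediate. Consider an eigenvalue $\omega\ne1$, which is a primitive $\ell$th root of unity. If $\rho(x)f=f$, then $\rho(x)\rho(y)^bf=\omega^b\rho(y)^bf$. So $P_i\rho(y)^bP_i=0$ for $0<b<\ell$. Hence $P_iP_kP_i=P_i/\ell$, and $\|P_iP_k\|=\|P_kP_i\|\le\beta$. This gives the first inequality.

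For the second, orthogonal projections satisfy $\|P_i+P_k\|\le1+\|P_iP_k\|$. Thus $A=R_i+R_k\succeq1-\beta$ on this eigenspace, and $R_iR_k+R_kR_i=A^2-A\succeq-\beta A$.

\emph{Step 2: a spectral gap.} Let $T=\sum_iR_i$. Commuting pairs contribute positive semidefinite cross terms to $T^2$, and each index belongs to two adjacent pairs. By \eqref{eq:pair},
\[
T^2\succeq(1-2\beta)T\succeq T/2 .
\]
The kernel of $T$ consists of the constants, since the $U_i$ generate $\Gamma$. Therefore $\sum_i\|R_if\|^2\ge\frac12\|f\|^2$ for every $f$ of mean zero.

\emph{Step 3: one sweep mixes.} Let $\Pi=P_1\cdots P_M$. In the product $R_i\Pi$, move $R_i$ to the right until it meets $P_i$, where the product vanishes. At most two of these moves pass a factor that does not commute with $R_i$. Hence $\|R_i\Pi\|\le4\beta$.

If $f$ has mean zero, then so does $\Pi f$, and Step 2 gives $\frac12\|\Pi f\|^2\le16M\beta^2\|f\|^2$. By the choice of $\ell$,
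\begin{equation}\label{eq:sweep}
\|\Pi f\|\le\tfrac12\alpha^M\|f\| .
\end{equation}

\emph{Step 4: a set that does not expand is large.} Suppose that $|N(C)|<K|C|$. For each $i$, the cosets of $U_i$ that meet $C$ are disjoint subsets of $N(C)$. So there are fewer than $K|C|/\ell$ of them.

Starting from $C$, repeat the following operation while possible. Find a coset of some $U_i$ that contains at least one but fewer than $\alpha\ell$ of the remaining points, and delete those points. Each coset is used at most once. Fewer than $M\cdot(K|C|/\ell)\cdot\alpha\ell=|C|$ points are deleted.

The remaining set $C'$ is nonempty and satisfies $P_i\one_{C'}\ge\alpha\one_{C'}$ pointwise for every $i$. Since each $P_i$ preserves pointwise inequalities, $\Pi\one_{C'}\ge\alpha^M\one_{C'}$. Put $\sigma=|C'|/|\Gamma|$, and apply \eqref{eq:sweep} to $\one_{C'}-\sigma$. This yields
\[
\alpha^M\sigma\le\langle\one_{C'},\Pi\one_{C'}\rangle\le\sigma^2+\tfrac12\alpha^M\sigma .
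\]
Hence $|C|/|\Gamma|\ge\sigma\ge\alpha^M/2>\gamma$, which proves property 3.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ap} Alev, V. L. and Parzanchevski, O. (2023). Sequential sweeps and high dimensional expansion. arXiv:2312.02089.

\bibitem{cbn} Beerenwinkel, N., Eriksson, N. and Sturmfels, B. (2007). Conjunctive Bayesian networks. \emph{Bernoulli} 13, 893--909.

\bibitem{cui} Cui, D., Ding, J. and Bi, X. (2026). Structure-aware Transformers for hierarchical authorization in personal AI agents. arXiv:2611.32018.

\bibitem{dj} Dymara, J. and Januszkiewicz, T. (2002). Cohomology of buildings and their automorphism groups. \emph{Inventiones Mathematicae} 150, 579--627.

\bibitem{eo} Ebrahimnejad, F. and Oveis Gharan, S. (2026). High-dimensional expanders, the sparsest cut problem, and Steurer's conjecture. arXiv:2606.00292.

\bibitem{ej} Ershov, M. and Jaikin-Zapirain, A. (2010). Property (T) for noncommutative universal lattices. \emph{Inventiones Mathematicae} 179, 303--347.

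\bibitem{chmcnn} Giunchiglia, E. and Lukasiewicz, T. (2020). Coherent hierarchical multi-label classification networks. \emph{Advances in Neural Information Processing Systems} 33, 9662--9673.

\bibitem{grivas} Grivas, A., Vergari, A. and Lopez, A. (2024). Taming the sigmoid bottleneck: provably argmaxable sparse multi-label classification. \emph{AAAI Conference on Artificial Intelligence}. arXiv:2310.10443.

\bibitem{ko} Kaufman, T. and Oppenheim, I. (2018). Construction of new local spectral high dimensional expanders. \emph{ACM Symposium on Theory of Computing}. Extended version: arXiv:1710.05304.

\bibitem{mcdiarmid} McDiarmid, C. (1989). On the method of bounded differences. \emph{Surveys in Combinatorics}, 148--188. Cambridge University Press.

\bibitem{obozinski} Obozinski, G., Lanckriet, G., Grant, C., Jordan, M. I. and Noble, W. S. (2008). Consistent probabilistic outputs for protein function prediction. \emph{Genome Biology} 9(Suppl.\ 1), S6.

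\bibitem{pisier} Pisier, G. (1981). Remarques sur un r\'esultat non publi\'e de B. Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle 1980--1981}, expos\'e 5.

\bibitem{stanley} Stanley, R. P. (1986). Two poset polytopes. \emph{Discrete \& Computational Geometry} 1, 9--23.

\bibitem{krieken} van Krieken, E., Minervini, P., Ponti, E. M. and Vergari, A. (2024). On the independence assumption in neurosymbolic learning. \emph{International Conference on Machine Learning}.

\bibitem{yang} Yang, Z., Dai, Z., Salakhutdinov, R. and Cohen, W. W. (2018). Breaking the softmax bottleneck: a high-rank RNN language model. \emph{International Conference on Learning Representations}.

\end{thebibliography}

\end{document}
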